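# Exact Noise Thresholds in the Bounded Storage Model with Source-Independent Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the bounded storage model with errors, two parties receive copies of an $n$-bit string of min-entropy $\alpha n$ that differ in at most $\delta n$ positions, and an adversary keeps $\gamma n$ bits. Earlier protocols require $h(\delta)<\alpha-\gamma$. We determine the exact thresholds, boundary cases aside, when the errors are adversarial but independent of the string. If the memory bound applies to both parties, commitment and oblivious transfer against malicious adversaries are possible below $\delta=2d(1-d)$, where $h(d)=\alpha-\gamma$, and impossible above it. For key agreement the threshold is $2\delta=\alpha-\gamma$. For a uniform string with independent random errors, the storage threshold for an eavesdropper who sees both copies is Wyner's common information. Our protocols run in polynomial time, have negligible error, and need only $\sqrt n\,\mathrm{polylog}(n)$ bits of honest storage.

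## I. Introduction

A *commitment scheme* lets Alice fix a value now and disclose it later. Bob must learn nothing in the meantime, and Alice must be unable to disclose a different value. In *oblivious transfer* (OT), Bob receives one of Alice's two secrets. She does not learn which one, and he learns nothing about the other. OT suffices for all secure two-party computation [1]. In *key agreement*, the parties trust each other and want a common string that is hidden from an eavesdropper.

None of these tasks can be achieved unconditionally from noiseless communication alone. They become possible if the adversary's memory is limited.

### A. The Bounded Storage Model

In Maurer's bounded storage model [2], a long random string is broadcast and the adversary can retain only part of it. Key agreement [3] and OT [4], [5] can be realized with honest storage about $\sqrt n$, which is optimal for key agreement [6]. A streaming variant, where the parties themselves transmit long strings, permits less honest storage [7]. We consider the original broadcast setting.

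Ding [8] introduced the version in which the parties' copies differ, and treated key extension using fuzzy extractors; see also [9]. Dowsley, Lacerda and Nascimento [10] gave the first two-party protocols in this version. With a memory bound on one party, they obtained commitment for $h(\delta)<\alpha-\gamma$ and inefficient OT for $h(2\delta)<\alpha-\gamma$. They asked for a proof that commitment is impossible when $h(\delta)\ge\alpha-\gamma$, and whether commitment and OT tolerate different amounts of noise.

The condition $h(\delta)<\alpha-\gamma$ looks like a natural limit. Reconciling two samples costs $h(\delta)$ bits per position, and only $\alpha-\gamma$ bits per position are secret. Beyond this limit, the adversary can store a better approximation of a uniform string than an honest party receives.

### B. Our Contribution

We show that all three tasks remain possible beyond this limit, and we find where each becomes impossible. We consider *source-independent errors*: the adversary chooses the error pattern and sees both copies, but the pattern does not depend on the broadcast string. This is a restriction of the model in [10], and some restriction is necessary (Remark VII.2).

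Write $p\star p'=p+p'-2pp'$. Below, *possible* means that for every $\ell$ with $\log^2n\le\ell\le n^{1/200}$ there is a polynomial-time protocol with error $2^{-\Omega(\ell)}$ and honest storage $\sqrt n\,\mathrm{poly}(\ell)$. *Impossible* means that no protocol has error $o(1)$, whatever the resources of the honest parties.

**Theorem I.1.** *Let the errors be source-independent. Suppose that a corrupt Alice can store $\gamma_An$ bits and a corrupt Bob $\gamma_Bn$ bits. Define $d_A,d_B\in[0,1/2]$ by $h(d_P)=\max(\alpha-\gamma_P,0)$. Commitment and OT, in either direction and against malicious parties, are possible if $\delta<d_A\star d_B$ and impossible if $\delta>d_A\star d_B$.*

If one party is unbounded, its $d_P$ is zero and the threshold is $h(\delta)=\alpha-\gamma$. If both are bounded by $\gamma n$, it is $\delta=2d(1-d)$. So, for source-independent errors, the impossibility proposed in [10] holds with one memory bound (off the boundary) and fails with two. Commitment and OT have the same threshold throughout.

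**Theorem I.2.** *Let the errors be source-independent. Key agreement against an eavesdropper storing $\gamma n$ bits is possible if $2\delta<\alpha-\gamma$ and impossible if $2\delta>\alpha-\gamma$.*

**Theorem I.3.** *Let the string be uniform, and let each position be in error independently with probability $\delta$. Put*
$$C(\delta)=1+h(\delta)-2h(\delta_0),\qquad \delta_0=\tfrac12\big(1-\sqrt{1-2\delta}\big).$$
*Key agreement against an eavesdropper who sees both copies and stores $\gamma n$ bits is possible if $\gamma<C(\delta)$ and impossible if $\gamma>C(\delta)$.*

The quantity $C(\delta)$ is Wyner's common information [11] of a pair of received bits.

**Techniques and related work.** The usual analysis shows that sampling preserves min-entropy [12]. We need a finer statement: on random positions, every bounded-storage adversary behaves like a memoryless channel. Our proof is in the spirit of the measure decompositions of Eldan [13] and Austin [14], and we apply the result much as one applies the post-selection technique [15].

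The expression $2d(1-d)$ is also the commitment threshold for the unfair noisy channels of Damgård, Kilian and Salvail [16]. The OT constructions for those channels in [16]–[18] cover part of that range. Our setting has an additional obstacle: a corrupt party can store the other party's bits exactly at every position that it samples itself. We handle this by mixing the true samples with decoys.

We take two-stage hashing and the OT amplification steps from [16]. Our cut-and-choose step follows [19], with challenges committed in advance as in [20]. Key agreement uses Maurer's advantage distillation [21], a criterion of the type found in [22], [23], and Wyner's entropy calculation [11].

### C. Overview

Section II develops the tools and Section III defines security. Sections IV, V and VI give the protocols. Section VII proves the impossibility statements, and Section VIII compares the thresholds.

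## II. Preliminaries

The public strings are over $\{\pm1\}$, and $xy$ is their coordinatewise product. The function $h$ is the binary entropy and $\log$ has base 2. A *$K$-source* is a random variable of min-entropy at least $K$. Closeness refers to statistical distance.

The rates $0<\alpha\le1$, $0<\delta<1/2$ and $\gamma,\gamma_A,\gamma_B>0$ are constants. We put
$$\rho=1-2\delta,\qquad\lambda=n^{0.9},$$
and call a quantity *negligible* if it is $2^{-\Omega(\ell)}$.

For $t\in[0,1]$ let
$$\varphi(t)=h\Big(\frac{1-\sqrt t}{2}\Big)=1-\frac1{\ln2}\sum_{j\ge1}\frac{t^j}{2j(2j-1)}.\tag{1}$$
This function is decreasing and strictly concave. The standard bound $h(p)\le2\sqrt{p(1-p)}$ reads $\varphi(t)\le\sqrt{1-t}$. If a distribution on $\{\pm1\}^n$ has mean vector $m$ and entropy at least $(h(d)-o(1))n$, with $d\le1/2$, then subadditivity and Jensen's inequality give
$$\frac1n\sum_im_i^2\le(1-2d)^2+o(1).\tag{2}$$

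### A. Lists, Hashing and Codes

Divide the positions into $k$ blocks of length $\beta$, where $\beta=\Theta(\sqrt{n/\ell})$ is a power of two. Discarding fewer than $\beta$ positions changes the rates by $o(1)$, so we assume $n=k\beta$. Then $k=\Theta(\sqrt{n\ell})$ and $k/\beta=\Theta(\ell)$.

A *list* consists of one position from each block. A uniform list misses any fixed list with the negligible probability $(1-1/\beta)^k$. When they meet, a randomly chosen common position is uniform in the fixed list.

**Lemma II.1 (Leftover hashing [24]).** *Let $\mathcal E$ be an event. Suppose that, for every guess of $U$ computed from $V$, the probability that $\mathcal E$ occurs and the guess is correct is at most $p$. Let $f$ be drawn independently from a 2-universal family with $j$-bit outputs. Replacing $f(U)$ by a fresh uniform string whenever $\mathcal E$ occurs changes the law of $(f(U),f,V)$ by at most $\sqrt{2^jp}$.*

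**Lemma II.2 ([25]).** *For constant $p\in(0,1/2)$ and large $M$, there are binary linear codes of length $M$ and redundancy at most $2h(p)M$ with polynomial-time decoding. The decoder fails with probability $2^{-\Omega(M)}$ on every binary symmetric channel of crossover probability at most $p$.*

### B. Concentrated Distributions

Let $\Sigma$ be an alphabet with at most four letters. For $y\in\Sigma^n$, let $\chi(y)\in\{0,1\}^{[n]\times\Sigma}$ indicate the letter at each position. For a distribution $\nu$ on $\Sigma^n$, the vector $q(\nu)=\mathbb E_\nu\chi(Y)$ lists its marginals $q_1,\dots,q_n$. We call $\nu$ *concentrated* if, for every real vector $w$,
$$\ln\mathbb E_\nu e^{\langle w,\chi(Y)-q(\nu)\rangle}\le\frac{n\|w\|^2}{4\lambda}.\tag{3}$$

**Lemma II.3.** *Let $Y\in\Sigma^n$ be a $K$-source. Let $V$ consist of coins independent of $Y$ and of $s$ further bits. There is an extension $V^+$ of $V$, generated from $(V,Y)$ and fresh coins, such that, except with probability $2^{1-\lambda}$, the law of $Y$ given $V^+$ is concentrated and has min-entropy at least $K-s-5\lambda$.*

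*Proof.* We first show that every distribution $\pi$ admits a concentrated distribution $\nu\le e^{2\lambda}\pi$. Let $D$ denote relative entropy in nats. Let $\nu$ maximize
$$\Phi(\nu')=\frac\lambda n\|q(\nu')\|^2-D(\nu'\|\pi),$$
and write $q=q(\nu)$. Put $g(y)=2\lambda\langle q,\chi(y)\rangle/n\in[0,2\lambda]$, and let $\nu^*$ be proportional to $e^g\pi$. Expanding the square gives
$$\Phi(\nu')=\frac\lambda n\|q(\nu')-q\|^2-D(\nu'\|\nu^*)+\text{const}.$$
The inequality $\Phi(\nu)\ge\Phi(\nu^*)$ forces $\nu=\nu^*$, so $\nu\le e^{2\lambda}\pi$. Maximality now says that $D(\nu'\|\nu)\ge\frac\lambda n\|q(\nu')-q\|^2$ for all $\nu'$. By the Gibbs variational formula,
$$\ln\mathbb E_\nu e^{\langle w,\chi(Y)-q\rangle}=\max_{\nu'}\big[\langle w,q(\nu')-q\rangle-D(\nu'\|\nu)\big]\le\frac{n\|w\|^2}{4\lambda}.$$

Except with probability $2^{-\lambda}$, the law $\pi_0$ of $Y$ given $V$ has min-entropy at least $K-s-\lambda$. Split off from $\pi_0$ a concentrated component of relative weight $e^{-2\lambda}/2$. Repeat on the normalized remainder until the remaining weight is below $2^{-\lambda}$. Every normalized remainder used is at most $2^\lambda\pi_0$, so every component is at most $2^{4\lambda}\pi_0$. Let $V^+$ consist of $V$ and the index of the component from which $Y$ is drawn. ∎

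### C. Reduction to Memoryless Adversaries

Let $i_1,\dots,i_L$ be independent positions whose laws average to the uniform law on $[n]$. Let $W_{t,i}$ be channels with input alphabet $\Sigma$ and all transition probabilities at least $1/b$. We compare two experiments.

- In the *real experiment* $P$, we draw $Y\sim\nu$ and obtain $o_t$ by passing $Y_{i_t}$ through $W_{t,i_t}$.
- In the *ideal experiment* $Q$, each input $Y_{i_t}$ is replaced by a fresh sample from the marginal $q_{i_t}$.

**Lemma II.4.** *If $\nu$ is concentrated, then every event $\mathcal E$ determined by $(i_t,o_t)_{t\le L}$ and independent coins satisfies*
$$P(\mathcal E)\le\big(e^{b^2L^2/\lambda}\,Q(\mathcal E)\big)^{1/2}.$$

*Proof.* Define
$$\Gamma_{t,i}(a,a')=\sum_o\frac{W_{t,i}(o|a)\,W_{t,i}(o|a')}{\sum_{a''}q_i(a'')W_{t,i}(o|a'')}\in[0,b].$$
Then $\sum_aq_i(a)\Gamma_{t,i}(a,a')=1$. For independent $Y,Y'\sim\nu$, the inequality $z\le e^{z-1}$ gives
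$$\mathbb E_Q(P/Q)^2=\mathbb E_{Y,Y'}\prod_t\mathbb E_{i_t}\Gamma_{t,i_t}(Y_{i_t},Y'_{i_t})\le\mathbb E_{Y'}\mathbb E_Ye^{\langle w,\chi(Y)-q\rangle},$$
where $w_{i,a}=\sum_t\Pr[i_t=i]\,\Gamma_{t,i}(a,Y'_i)\in[0,bL/n]$. Since $\|w\|^2\le4b^2L^2/n$, inequality (3) bounds the right side by $e^{b^2L^2/\lambda}$. The claim follows by Cauchy–Schwarz. ∎

## III. Security Model

### A. Bounded Storage Model

**Transmission phase.** Alice receives an $\alpha n$-source $X$. Bob receives $Y=Xe$, where $e$ has at most $\delta n$ entries equal to $-1$. The adversary chooses the law of $X$, chooses $e$ before $X$ is drawn, sees both strings, and stores an arbitrary randomized function of them of the permitted length. It knows its own choices at no cost in storage. In Theorem I.3, $e$ is instead random, and remembering it counts against the bound.

Afterwards the parties use a noiseless authenticated channel, and the adversary's memory and computation are unlimited.

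Our commitment and OT protocols satisfy more than this model requires. They are correct for every pair $(x,y)$ at distance at most $\delta n$. Their security uses only that the honest party's string is an $\alpha n$-source and that the corrupt party retains a string $Z$ of the permitted length. These conditions are symmetric, so we describe only one direction of each protocol.

### B. Secure Commitment

We require the following, up to the stated error.

1. *Correctness:* an honest opening is accepted.
2. *Hiding:* Bob's view before the opening does not depend on the value.
3. *Binding:* for every strategy of Alice up to the end of the commit phase, there is a randomized function $v^*$ of her view at that time such that Bob accepts no value other than $v^*$, whatever she does later. We call $v^*$ the *extracted value*.

### C. Secure Oblivious Transfer

We use the privacy-based notion of [5], [10]. Alice has bits $s_0,s_1$ and Bob has a bit $c$.

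1. *Correctness:* Bob outputs $s_c$ when both parties are honest.
2. *Security for Bob:* a malicious Alice's view does not depend on $c$.
3. *Security for Alice:* for every malicious Bob there is an index $I$, defined before Alice uses her inputs, such that replacing $s_{1-I}$ by $0$ does not change the joint law of $I$ and his view.

### D. Secure Key Agreement

The parties output equal keys that are uniform given the eavesdropper's stored string and the transcript.

## IV. Commitment Protocol

In this section and the next, assume $\delta<d_A\star d_B$. Equivalently, $(1-2d_A)(1-2d_B)<\rho$. Fix rational constants with
$$r_A>1-2d_A,\qquad r_B>1-2d_B,\qquad r_Ar_B<\rho_0<\rho_1<\rho.$$

Alice hashes a deliberately noisy sample of her string. When this noise is strong, the power of either adversary is governed by the second moment in (2). This leaves a range of hash lengths that bind Alice without revealing the sample to Bob.

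Choose a small constant $\varepsilon\le1/2$ and a constant $\tau$ such that
$$\frac{\varepsilon^2r_B^2}{2}+\varepsilon^4<\tau\ln2<\frac{\varepsilon^2\rho_0^2}{2r_A^2+\varepsilon}.\tag{4}$$
A *signed list* is $u=(a_j,\sigma_j)_{j\le k}$, where $(a_j)$ is a list and $\sigma_j=\pm1$. There are $2^K$ signed lists, where $K=k\log(2\beta)$. For $z\in\mathbb R^n$ put
$$\mathrm{sc}(u,z)=\frac1k\sum_j\sigma_jz_{a_j}.$$
The committed value $v$ has $\lfloor k/\ell\rfloor$ bits.

**Transmission phase:**

1. Alice stores her bits on a uniform list $(a_j)$. Bob stores his bits on a uniform list $(b_j)$.

**Commit phase:**

1. Alice draws independent signs $\sigma_j$ with means $\varepsilon x_{a_j}$ and sets $u=(a_j,\sigma_j)_j$.
2. Bob sends an $\ell$-wise independent hash function $g_1$ with $K-\lfloor\tau k\rfloor$ output bits. Alice returns $g_1(u)$.
3. Bob sends a pairwise independent hash function $g_2$ with $\ell$ output bits. Alice returns $g_2(u)$.
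4. Alice sends a 2-universal hash function $f$ and $v\oplus f(u)$.

**Open phase:**

1. Alice sends $u$. Bob checks both hash values and checks that
$$\sum_{j:\,a_j=b_j}\sigma_jy_{b_j}\ge\varepsilon\rho_1k/\beta.\tag{5}$$
If the checks pass, he unmasks and accepts $v$.

**Theorem IV.1.** *The protocol is correct, hiding and binding with negligible error. This remains true inside a larger protocol, provided that the honest party stores its bits on at most $n^{0.1}$ independent uniform lists, uses the list and coins of this commitment for nothing else, and does not interleave the commit phase with other messages. Hiding holds even if the adversary is given all the other data of the honest party.*

*Proof.* **Correctness:** The left side of (5) is a sum of independent terms bounded by 1. Its mean is at least $\varepsilon\rho k/\beta$ and its variance is at most $k/\beta=\Theta(\ell)$. Bernstein's inequality applies.

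For the other two properties, let $V$ consist of $Z$ and all other lists of the honest party, with the bits stored on them. This adds $o(n)$ bits to $Z$. Apply Lemma II.3 to the honest string, and let $m$ be its mean given $V^+$. Outside the exceptional event of that lemma, (2) gives $\|m\|^2\le r_B^2n$ for a corrupt Bob and $\|m\|^2\le r_A^2n$ for a corrupt Alice.

**Hiding:** In the ideal experiment of Lemma II.4,
$$Q(u)=2^{-K}\prod_j(1+\varepsilon\sigma_jm_{a_j}).$$
The natural logarithm of the product is a sum of independent bounded terms. By (1), its mean is at most $k(\varepsilon^2r_B^2/2+\varepsilon^4)$. By (4) and Hoeffding's inequality, $Q(u)\le2^{-K+\tau k-\Omega(k)}$ except with probability $2^{-\Omega(k)}$.

Once all other coins are fixed, Bob's guess of $u$ is determined by the $K-\lfloor\tau k\rfloor+\ell$ hash bits. It is therefore correct with ideal probability $2^{-\Omega(k)}$. Since $k^2/\lambda=o(k)$, Lemma II.4 bounds the real probability by $2^{-\Omega(k)}$ as well. By Lemma II.1, the pad $f(u)$ is negligibly close to uniform given $f$, the hash values, and all the other data.

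**Binding:** Define the *viable set*
$$\mathcal V_0=\{u:\mathrm{sc}(u,m)\ge\varepsilon\rho_0\},$$
and let it be empty in the exceptional event. Bernstein's inequality for a uniform signed list, together with (4), gives
$$|\mathcal V_0|\le2^K\exp\Big(-\frac{k\varepsilon^2\rho_0^2}{2r_A^2+\varepsilon}\Big)\le2^{K-\tau k-\Omega(k)}.$$

Everything that happens before the test (5) is computed from $V$ and independent coins. So, given $V^+$, Alice's opening $u$ is independent of $Y$ and of $(b_j)$. If $u\notin\mathcal V_0$, then (3) gives $\mathrm{sc}(u,Y)\le\varepsilon(\rho_0+\rho_1)/2$ except with probability $e^{-\Omega(\lambda k/n)}$, which is negligible. Bernstein's inequality over $(b_j)$ then shows that (5) holds with negligible probability. Thus we may assume that an accepted opening lies in $\mathcal V_0$.

The set $\mathcal V_0$ depends on data that Alice has not seen, so it cannot be used directly for extraction. Let $\mathcal V_1,\dots,\mathcal V_J$, with $J=2^\ell$, be independent samples from the law of $\mathcal V_0$ given her view just before the commit phase. Her replies depend only on that view, on $g_1,g_2$, and on fresh coins. Hence $\mathcal V_0,\dots,\mathcal V_J$ are still independent and identically distributed given her view after the commit phase.

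Their union has size at most $2^{K-\tau k-\Omega(k)}$ and is independent of $g_1$. Some value of $g_1$ has $\ell$ preimages in the union with probability at most $2^{K-\Omega(k\ell)}$. This is negligible because $\ell\ge\log^2n$. Otherwise, $g_2$ separates the preimages of Alice's first reply except with probability $\ell^22^{-\ell}$. So, up to negligible error, at most one element of the union matches both replies.

Consider the events that $\mathcal V_j$ is the only one of the sets containing a matching element. They are disjoint and equally likely, so the event for $j=0$ has probability at most $2^{-\ell}$. Let $u^*$ be the matching element of $\mathcal V_1\cup\dots\cup\mathcal V_J$, and let $v^*$ be the value it unmasks. Use a default if there is no unique such element. Then $v^*$ is a randomized function of Alice's view, and any accepted opening equals $u^*$ except with negligible probability. ∎

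Longer values are committed piece by piece, with independent lists.

## V. Oblivious Transfer Protocol

The construction has three steps. We first produce pairs of bits whose correlation exceeds what either adversary knows about them, measured in mean square. We then turn these pairs into OT for parties who follow the protocol on arbitrary stored bits. Finally, commitments force the parties to follow the protocol.

### A. Trials with Decoys

A *trial* is a pair of signs $(A,B)$, held by Alice and Bob, whose law is invariant under negating both and which satisfies $|\mathbb E AB|\le1/2$. Its *correlation* is $\mathbb E AB$. Let $\mu$ be the mean of $B$ given all of Alice's data for the trial. The trial has *leakage $\zeta$ towards Alice* if
$$|\mu|\le\tfrac12,\qquad\mathbb E\mu^2\le\zeta,\qquad(A,\mu)\text{ has the same law as }(-A,-\mu).$$
Leakage towards Bob is defined in the same way.

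Put $p_A=pr_A$ and $p_B=pr_B$ for a small rational $p>0$. A trial is produced as follows from one stored list of each party.

1. With probability $p_A$, Alice is *active* and announces her list. Otherwise she announces a fresh uniform decoy list. Bob does the same with probability $p_B$. Neither reveals whether they are active.
2. Alice announces a random common position $i$ of the announced lists and a random sign $\sigma$.
3. An active Alice sets $A=\sigma x_i$, and an active Bob sets $B=\sigma y_i$. An inactive party uses a random sign. If there is no common position, the trial is *void* and both use random signs.

For honest parties the correlation is at least $(1-o(1))p^2r_Ar_B\rho$. We will bound the leakage by
$$\zeta=\max\{p_B^2(p_A+r_A^2),\ p_A^2(p_B+r_B^2)\}=p^2r_A^2r_B^2+O(p^3).\tag{6}$$
Since $r_Ar_B<\rho$, we can fix $p$ so that $p_A,p_B\le1/2$ and the honest correlation is at least a constant $\theta_1>\zeta$.

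### B. From Trials to Random OT

In a *random OT*, Alice outputs bits $s_0,s_1$, and Bob outputs a bit $c$ and a guess of $s_c$. Bob's secret is $c$. Alice's secret is $s_{1-c}$, and when considering it we add $s_c$ to Bob's view.

The OT is *$\eta$-private* against a party if its view can be augmented with a flag, raised with probability at most $\eta$, such that the other party's secret is exactly uniform given the view whenever the flag is down. A secret that is $\eta/2$-close to uniform given the view has this property: raise the flag on the excess probability of its likelier value.

We use the following consequence of Crépeau and Kilian [26]. For every $\eta>0$, a constant number of independent pairs of uniform signs with correlation $\tanh1$ yields a random OT that errs with probability at most $\eta$ and is $\eta$-private against each party who follows the protocol.

**Lemma V.1.** *Let $0<\zeta<\theta_1$ be constants. There is a polynomial-time random OT protocol using $M=O(\ell^4)$ independent trials, not necessarily identically distributed, with the following properties.*

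1. *If all correlations are at least $\theta_1$, it errs with probability at most $2^{-\ell}$.*
2. *If all trials have leakage $\zeta$ towards a party who follows the protocol, it is $2^{-\ell}$-private against that party, whatever the correlations are.*

*The outputs $s_0,s_1,c$ are taken directly from the parties' coins.*

*Proof.* We first obtain both properties with $1/72$ in place of $2^{-\ell}$, using a constant number of trials. To *give up* means to output fresh random bits, which is perfectly private.

The parties publicly draw trials with replacement from a large constant pool, and give up if an index repeats. Up to arbitrarily small error, the drawn trials are independent and identically distributed, with some correlation $\theta$. The leakage bound is preserved when the index is included in the data.

Fix $\theta_0\in(\zeta,\theta_1)$ and a large constant $w$. Limits in this part of the proof are for $w\to\infty$ and are uniform over the laws of the trials. The parties proceed as follows.

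1. They reveal enough trials to obtain an estimate $\hat\theta$ that is within $w^{-2}$ of $\theta$ with probability $1-o(1)$. They give up if $\hat\theta<\theta_0$. Otherwise they set $N=\lceil\hat\theta^{-w}\rceil$.
2. Each multiplies its signs in batches of $w$. This gives trials with correlation $\theta^w$ and leakage $\zeta^w$.
3. They take groups of $N$ such trials. Each announces whether its $N$ signs are all equal. If both say yes, they keep the common values $S$ and $T$.

A group is kept with probability at least $4^{-N}$, and $N\le\lceil\theta_0^{-w}\rceil$. So a constant number of attempts produces any prescribed number of kept groups with probability $1-o(1)$. The parties give up if this fails.

If the estimate is accurate and they continue, then $N\theta^w\to1$ and $N\zeta^w\to0$. In a kept group, the probability of $(S,T)$ is proportional to $(1+ST\theta^w)^N$. Thus $S$ and $T$ are uniform, with correlation tending to $\tanh1$.

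Suppose the leakage is towards Alice. Given her data for a kept group, $T$ has mean $\tanh\Lambda$, where $\Lambda=\sum_{t\le N}\operatorname{artanh}\mu_t$. Given $(S,T)$, the pairs $(A_t,\mu_t)$ are independent. Relative to its original law, each has density
$$\frac{(1+SA)(1+T\mu)}{1+ST\theta^w}.$$
We have $\mathbb E A\mu=\theta^w$ and $|\operatorname{artanh}\mu-\mu|\le\mu^2$, and odd functions of $(A,\mu)$ have mean zero. Therefore
$$\mathbb E[\operatorname{artanh}\mu\mid S,T]=S\theta^w+O(\zeta^w+\theta^{2w}),\qquad\mathbb E[\operatorname{artanh}^2\mu\mid S,T]=O(\zeta^w).$$
By Chebyshev's inequality, $\Lambda-S\to0$ in probability. Up to error $o(1)$, the pair $(S,T)$ thus has correlation $\tanh1$ and Alice's data are independent of $T$ given $S$. The case of Bob is symmetric. The parties run the Crépeau–Kilian protocol on the kept pairs. For small $\eta$ and large $w$, this achieves error and privacy parameters $1/72$.

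We now amplify as in [16]. A random OT with outputs $s'_0,s'_1,c'$ gives an OT with chosen inputs: Bob sends $c\oplus c'$, and Alice sends $s_j\oplus s'_{j\oplus c\oplus c'}$ for $j=0,1$ [27]. Apply three constructions in turn.

- Run three copies on the same inputs and take the majority.
- Run two copies, where Bob's choices are random shares of $c$. Alice offers $(z,z\oplus s_0\oplus s_1)$ and $(z\oplus s_0,z\oplus s_1)$ for a random bit $z$.
- Run two copies with the same choice, where Alice's inputs are random shares of $(s_0,s_1)$.

Track the probabilities of an error, of a flag against Alice, and of a flag against Bob. Their upper bounds change as
$$(\eta,\eta,\eta)\to(3\eta^2,3\eta,3\eta)\to(6\eta^2,9\eta^2,6\eta)\to(12\eta^2,18\eta^2,36\eta^2).$$
Each coordinate depends only on its own previous value. Starting from $\eta=1/72$, it suffices to iterate $\lceil\log\ell\rceil$ times, which uses $12^{\lceil\log\ell\rceil}=O(\ell^4)$ copies. Run the result on random inputs. ∎

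### C. The Protocol

A *session* produces $M$ trials and runs Lemma V.1 on them. A party's *input* to a session consists of $M$ lists and the bits stored on them. Its coins form a *tape*, which we regard as a uniform element of a finite abelian group. Put $G=\ell^2M$. There are $8G^2$ sessions.

**Transmission phase:**

- Each party stores its bits on independent uniform lists for all sessions and commitments. In total there are $O(\ell^{18})\le n^{0.1}$ lists.

**Setup phase:**

1. Each party commits to a uniform subset of the sessions, its *challenge*.
2. For each session separately, each party commits to its input and to a random seed.
3. For each session, each party sends a random share. A party's tape is its own seed plus the other party's share.
4. They run all sessions.
5. They open their challenges. Each then opens its inputs and seeds for the sessions challenged by the other, who checks the messages of those sessions. They abort if a check fails or fewer than $G^2$ sessions are unchallenged.

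Arrange the first $G^2$ unchallenged sessions in a $G\times G$ array, with outputs $s_{ab,0},s_{ab,1}$ and $c_{ab}$.

**Transfer phase:**

1. Bob sends all $e_{ab}=c_{ab}\oplus c_{a1}$. Define the *row keys* $K_{a,j}=(s_{ab,\,j\oplus e_{ab}})_{b\le G}$. Bob knows $K_{a,c_{a1}}$.
2. Bob sends a uniform set $R$ of rows and the bit $e^*=c\oplus\bigoplus_{a\in R}c_{a1}$. Alice aborts if $R$ is empty.
3. Alice chooses random bits $z_a$ with $\bigoplus_{a\in R}z_a=s_{e^*}$. For $a\in R$ and $j\in\{0,1\}$, she sends a random parity function $f_{a,j}$ and the bit
$$f_{a,j}(K_{a,j})\oplus z_a\oplus j(s_0\oplus s_1).$$
4. Bob unmasks the bit with $j=c_{a1}$ in each row of $R$ and outputs the exclusive or of these bits.

**Theorem V.2.** *The protocol is correct and secure for both parties, with negligible error.*

*Proof.* **Correctness:** For fixed $(x,y)$, the trials are independent with correlation at least $\theta_1$. So, except with negligible probability, all sessions are correct and there is no abort. Bob's output is then $s_{e^*}\oplus(c\oplus e^*)(s_0\oplus s_1)=s_c$.

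**Reduction to independent sessions:** Fix the corrupt party. The proof of Theorem IV.1 allows the rest of the experiment to be any randomized function of the adversary's view and the honest party's other data. It therefore also applies to the modified experiment that follows.

Extract the adversary's challenge $\mathcal C$. Let the honest party abort if the adversary opens a different challenge, and let it commit to zeros in setup step 2 for all sessions outside $\mathcal C$. These commitments are never opened. By Theorem IV.1, the two changes have negligible effect on the joint law of the adversary's view and the honest session data. We work in this modified experiment.

Extract the adversary's inputs and seeds, replacing invalid ones by defaults. Call a session *dirty* if the adversary's messages differ from those prescribed by the extracted values. The set of dirty sessions is fixed before the honest challenge is opened. By hiding, it is negligibly close to independent of that challenge. By binding, a challenged dirty session causes an abort, up to negligible error. So only with negligible probability are there more than $\ell$ dirty sessions and no abort.

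Let $V$ consist of:

- $Z$ and the coins of the adversary and of the extractors;
- the honest challenge, and all honest lists, stored bits and coins used to run the commitments;
- the honest inputs and seeds of the sessions in $\mathcal C$;
- the bits of the honest string on all the extracted lists.

Apart from $Z$ and independent coins, this is $o(n)$ bits, and it determines setup steps 1 and 2. Apply Lemma II.3 and fix a non-exceptional $V^+$. The honest string is now concentrated, with a mean vector $m$ satisfying (2). In sessions outside $\mathcal C$, the honest lists and both tapes are still uniform and independent. Indeed, the honest share masks the adversary's seed, and the unrevealed honest seed masks the adversary's share.

Fix a set $\mathcal D$ of at most $\ell$ sessions. For each session outside $\mathcal C\cup\mathcal D$, its *reference run* is the execution in which both parties follow the protocol with their inputs and tapes. Consider a simulator that has $V^+$ and the adversary's views of the reference runs. It replays those runs, plays the sessions in $\mathcal C$ using $V$, and plays the remaining sessions in $\mathcal D$ by guessing the honest party's trial signs. There are at most $\ell M$ such signs. If all dirty sessions lie in $\mathcal D$ and the guesses are right, it reproduces the execution exactly.

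We next apply Lemma II.4 to the reference runs. Suppose Alice is corrupt; the other case is symmetric. Condition on the signs $\sigma$, on which trials are void, on when she is active, and on the positions of her active trials.

- If she is active in a non-void trial, $Y_i$ is fixed by $V$, so it equals $m_i$.
- In the other non-void trials, the positions are independent and uniform, and $\sigma B$ is a noisy sign of mean $p_BY_i$.

Bob's announced list is uniform whether or not he is active. So, given the conditioning and the positions, the rest of Alice's trial data is independent of $Y$ and of Bob's signs. Lemma II.4 thus applies with $b=4$ and $L\le8G^2M$. Every event has real probability at most $\sqrt{2Q}$, where $Q$ is its ideal probability.

After the conditioning on the trials is removed, the ideal trials are independent. They have $\mu=\sigma p_Bm_i$, or $\mu=0$ if void. Hence $\mathbb E\mu^2\le p_B^2(p_A+r_A^2)\le\zeta$. By Lemma V.1, the ideal reference runs are independent and $2^{-\ell}$-private.

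Consequently, suppose that for every $\mathcal D$ the simulated adversary wins a guessing game about the honest outputs with ideal probability $2^{-\Omega(G)}$. Summing over $\mathcal D$, the actual adversary wins it without an abort with probability at most
$$2^{-\Omega(\ell)}+(8G^2+1)^\ell\,2^{\ell M}\,2^{-\Omega(G)}=2^{-\Omega(\ell)}.\tag{7}$$

**Security for Bob:** Consider guessing $(c_{a1})_{a\le G}$ from Alice's view, including the $e_{ab}$. In the ideal experiment at least $G-\ell$ rows avoid $\mathcal D$, and these rows are independent. If such a row has no raised flag, then $c_{a1}$ is uniform given her view. Her success probability is at most
$$(1/2+G2^{-\ell})^{G-\ell}=2^{-\Omega(G)}.$$
By (7) and Lemma II.1, the parity $\bigoplus_{a\in R}c_{a1}$ is negligibly close to uniform given her view and $R$. It therefore hides $c$.

**Security for Alice:** Read the bits $c_{ab}$ from Bob's extracted tapes. Let $I_a$ be a majority value of $c_{ab}\oplus e_{ab}$ over $b$. Then $K_{a,1-I_a}$ contains the secret bit $s_{ab,1-c_{ab}}$ for at least $G/2$ values of $b$.

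Consider guessing this key from Bob's view after transfer step 2 and from all other row keys. In the ideal experiment, condition on his views of the reference runs, their flags, and the simulator's coins. This fixes the $e_{ab}$. The secret bits of unflagged reference runs remain independent and uniform, and each belongs to only one row key. More than $G/4$ flags are raised in the row with probability at most $2^G2^{-\ell G/4}$. Otherwise the guess succeeds with probability at most $2^{-(G/4-\ell)}$.

By (7) and Lemma II.1, we may replace the pads $f_{a,1-I_a}(K_{a,1-I_a})$ by uniform bits, one row at a time. Bob's view then depends on Alice's inputs only through the bits $z_a\oplus I_a(s_0\oplus s_1)$ for $a\in R$. These are uniform subject to having exclusive or $s_I$, where
$$I=e^*\oplus\bigoplus_{a\in R}I_a.$$
This index is a randomized function of Bob's view before Alice uses her inputs. The same function therefore works in the unmodified experiment. ∎

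Theorems IV.1 and V.2 prove the positive part of Theorem I.1.

## VI. Key Agreement Protocol

One protocol serves for Theorems I.2 and I.3. Its parameter $\varepsilon\in(0,1)$ controls how much noise the parties add. Against chosen errors they add very little. Against random errors they add a great deal.

The protocol uses constants $D\in(0,1)$ and $N$, and an integer $M=\Theta(\ell)$. Put $p=2(D/2)^N$.

**Transmission phase:**

- Each party stores its bits on $NM$ independent uniform lists.

**Agreement phase:**

1. They announce their lists and pair them in order. For each pair, Alice announces $\omega=(i,\sigma)$, a random common position and a random sign. They abort if there is no common position.
2. For each pair, Alice draws a sign $A$ of mean $\varepsilon\sigma x_i$, and Bob draws a sign $B$ of mean $\varepsilon\sigma y_i$.
3. In each group of $N$ pairs, each announces whether its signs are all equal. If both say yes, they record the common values $S$ and $T$. Otherwise they record $S=T=1$.
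4. Alice sends the syndrome of her $M$ recorded signs in the code of Lemma II.2. Bob decodes, and both hash the result to $\ell$ bits with a public 2-universal function.

Apply Lemma II.3 to the string of pairs $(X_i,Y_i)$ and the eavesdropper's stored string. Let $q_i$ be the resulting marginals. Let $Q_\omega$ be the law of $(A,B)$ given $\omega$ in the ideal experiment.

**Lemma VI.1.** *Let $F>D$ be a constant. Suppose that, except with negligible probability,*
$$\Pr[A\ne B\mid X,Y]\le D\qquad\text{and}\qquad2\,\mathbb E_\omega\sqrt{Q_\omega(+,+)\,Q_\omega(-,-)}\ge F.\tag{8}$$
*Then, for suitable constants $N$ and $M/\ell$, the protocol has negligible error.*

*Proof.* **Correctness:** For fixed $(x,y)$, the groups are independent and identically distributed. By sign symmetry, $\Pr[S\ne T]\le p$. Lemma II.2 applies.

**Secrecy:** In the ideal experiment put $Q^\pm=\prod_{t\le N}Q_{\omega_t}(\pm,\pm)$. The eavesdropper guesses $S$ wrongly with probability at least
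$$\mathbb E\min(Q^+,Q^-)=\mathbb E\Big[\sqrt{Q^+Q^-}\;e^{-|\ln(Q^+/Q^-)|/2}\Big].$$
Under the law weighted by $\sqrt{Q^+Q^-}$, the logarithm is a sum of $N$ independent, symmetric, bounded variables. By Jensen's inequality, the expression is at least $(F/2)^Ne^{-O(\sqrt N)}$. Her conditional entropy of $S$ is at least twice this amount. Since $h(p)=O(N(D/2)^N)$, a large constant $N$ makes that entropy at least $4h(p)$.

By Hoeffding's inequality, the conditional probability of Alice's recorded string is at most $2^{-3h(p)M}$, except with probability $2^{-\Omega(M)}$. The syndrome has at most $2h(p)M$ bits, so the ideal guessing probability is $2^{-\Omega(M)}$. Lemma II.4 transfers this to the real experiment. Lemma II.1 finishes the proof when $M/\ell$ is large enough. ∎

*Proof of the positive part of Theorem I.2.* Fix the error pattern. At an erroneous position, $H(q_i)\le1$. At any other position, $H(q_i)\le2\sqrt{q_i(+,+)q_i(-,-)}$. Since $\sum_iH(q_i)\ge(\alpha-\gamma-o(1))n$,
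$$\frac2n\sum_i\sqrt{q_i(+,+)\,q_i(-,-)}\ge\alpha-\gamma-\delta-o(1).$$
The added noise flips neither sign with probability $((1+\varepsilon)/2)^2\ge\varepsilon^2$. So the second quantity in (8) is at least $\varepsilon^2(\alpha-\gamma-\delta)-o(1)$. The first is at most $(1-\varepsilon^2\rho)/2$, which tends to $\delta$ as $\varepsilon\to1$. If $\alpha-\gamma>2\delta$, then (8) holds with some $F>D$ for $\varepsilon$ close to 1. ∎

*Proof of the positive part of Theorem I.3.* Condition on the number of errors being within $n^{0.9}$ of $\delta n$, which fails with negligible probability. The pair $(X,Y)$ then has min-entropy $(1+h(\delta)-o(1))n$. Put
$$t_i=q_i(+,+)-q_i(-,-),\qquad\theta_i=\mathbb E_{q_i}X_iY_i.$$
The average of the $\theta_i$ is $\rho+o(1)$. The number $t_i$ is the average of the means of $X_i$ and $Y_i$, so subadditivity and concavity of $h$ give $H(q_i)\le2\varphi(t_i^2)$. Hence
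$$2\varphi\Big(\frac1n\sum_it_i^2\Big)\ge1+h(\delta)-\gamma-o(1).$$
The hypothesis $\gamma<C(\delta)$ says that $1+h(\delta)-\gamma>2\varphi(\rho)$. So $\frac1n\sum_it_i^2\le\rho-\xi$ for some constant $\xi>0$.

We have $Q_\omega(\pm,\pm)=(1\pm2\varepsilon\sigma t_i+\varepsilon^2\theta_i)/4$. The second quantity in (8) is therefore
$$\frac1{2n}\sum_i\sqrt{(1+\varepsilon^2\theta_i)^2-4\varepsilon^2t_i^2}\ \ge\ \frac{1-\varepsilon^2\rho}{2}+\varepsilon^2\xi-O(\varepsilon^4)-o(1).$$
The first is $(1-\varepsilon^2\rho)/2+o(1)$. For small $\varepsilon$, condition (8) holds with some $F>D$. ∎

## VII. Impossibility Results

In each attack, the adversary learns a variable $W$ given which the two strings are independent. The parties' views are then independent given $W$ and the transcript, because the probability of a transcript factors into one term for each party.

**Lemma VII.1.** *Let $E\in\{\pm1\}^n$ be $o(1)$-close to an $(\alpha-\gamma+\xi)n$-source, for a constant $\xi>0$. An adversary can choose at random an $\alpha n$-source $X$ and a storage function of length $\gamma n$, and later compute a string $W$, so that $(W,X)$ is $o(1)$-close to $(U,UE)$. Here $U$ is uniform and independent of $E$.*

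*Proof.* We may assume that $E$ has the stated min-entropy. Choose $2^{\lfloor\gamma n\rfloor}$ independent uniform strings $w_j$. For this codebook, let $\pi$ be the law of $w_JE$ with $J$ uniform. Summing variances over the choice of the codebook gives
$$\mathbb E\sum_x(\pi(x)-2^{-n})^2\le2^{-\lfloor\gamma n\rfloor}\sum_z\Pr[E=z]^2\le2^{1-(\alpha+\xi)n}.$$
At most $2^{\alpha n}$ points have $\pi(x)>2^{-\alpha n}$. By Cauchy–Schwarz, their total mass above this level has expectation $o(1)$. Redistributing that mass gives an $\alpha n$-source $X$. On seeing $X$, the adversary stores a sample of $J$ from its conditional law given $w_JE=X$, or a default if that law is undefined. It sets $W=w_J$. Averaged over the codebook, $(w_J,w_JE)$ has the law of $(U,UE)$. ∎

*Proof of the negative part of Theorem I.1.* Choose $d'_A>d_A$ and $d'_B>d_B$, both below $1/2$, with $d'_A\star d'_B<\delta$. Let $W$ be uniform. Let $E_A$ and $E_B$ be independent strings of independent errors with rates $d'_A$ and $d'_B$. Put $X=WE_B$ and $Y=WE_A$. Then $X$ is uniform, and the error pattern is independent of $X$ and has weight at most $\delta n$ with probability $1-o(1)$. So an honest execution on $(X,Y)$ is correct with probability $1-o(1)$.

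Either corrupt party can reproduce this execution, up to error $o(1)$, while knowing $W$. A corrupt Alice inserts no errors and applies Lemma VII.1 to Bob's string with $E=E_A$. After the transmission she generates $WE_B$ and runs her honest program on it. A corrupt Bob acts symmetrically.

For commitment, hiding implies that $W$ and the commit transcript have nearly the same joint law for the values 0 and 1. Alice commits to 0. To open a value $v$, she samples her state from its conditional law, given $W$ and the transcript, in an honest commitment to $v$. By conditional independence, Bob accepts with probability $1-o(1)$ for each $v$. This contradicts binding.

For OT, let $s_0,s_1$ be uniform. Let $\hat s_j$ be a sample from the law of Bob's output given $W$, the transcript and $c=j$. By conditional independence and correctness, $\hat s_j=s_j$ with probability $1-o(1)$ when $c=j$. By security for Bob, the joint law of $W$, the transcript and $(s_0,s_1)$ changes by $o(1)$ when $c$ changes. So a Bob who knows $W$ obtains both secrets with probability $1-o(1)$, contradicting security for Alice. ∎

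*Proof of the negative parts of Theorems I.2 and I.3.* Suppose the eavesdropper knows a variable given which the strings are independent. She samples Bob's key given this variable and the transcript. Her sample matches Alice's key as often as Bob's key does. It thus suffices to produce such a variable up to error $o(1)$.

For Theorem I.2, choose $\delta'\in(0,\delta)$ with $2\delta'>\alpha-\gamma$, and fix a set of $\lceil2\delta'n\rceil$ positions. Let $E$ and the error pattern $e$ be independent, uniform on this set, and equal to 1 elsewhere. The pattern is admissible with probability $1-o(1)$. By Lemma VII.1, up to error $o(1)$, she knows both strings outside the set, while inside it they are independent and uniform.

For Theorem I.3, we use Wyner's theorem [11] in its statistical-distance form [28]. If $\gamma>C(\delta)$, there are a $\gamma n$-bit variable $J$ and strings $X',Y'$, independent given $J$, such that $(X',Y')$ is $o(1)$-close to $(X,Y)$. She stores a sample of $J$ given the two observed strings. ∎

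**Remark VII.2.** Suppose that the errors may depend on the whole source, and that both parties have the bound $\gamma n$. If $h(\delta)>\alpha-\gamma$, a corrupt party can use Lemma VII.1 and then move Bob's string to $W$ itself. The argument above applies with $E_A$ trivial. So no improvement on this threshold is possible without some restriction on the errors.

## VIII. Discussion

The table specializes our results to a uniform source. The second column gives the threshold storage rate. The third gives its behavior as the correlation $\rho=1-2\delta$ tends to zero. The last gives the threshold noise when the adversary stores half of the string.

| Task | Storage threshold | As $\rho\to0$ | Noise threshold at $\gamma=1/2$ |
|---|---|---|---|
| Commitment and OT, one party bounded | $1-h(\delta)$ | $\rho^2/(2\ln2)$ | 0.110 |
| Commitment and OT, both bounded | $1-h(\delta_0)$ | $\rho/(2\ln2)$ | 0.196 |
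| Key agreement, chosen errors | $1-2\delta$ | $\rho$ | 0.250 |
| Key agreement, random errors | $C(\delta)$ | $\rho/\ln2$ | 0.302 |

At $\gamma=1/2$, the protocols of [10], which bound one party, tolerate noise 0.110 for commitment and 0.055 for OT. For weakly correlated copies, bounding the second party raises the tolerable storage rate from order $\rho^2$ to order $\rho$.

Strict concavity of $\varphi$ gives $4d(1-d)<h(d)$ for $0<d<1/2$. Hence, for every $0<\gamma<\alpha$, there is an interval of source-independent noise in which key agreement is possible but commitment and OT are not, even with both parties bounded.

The protocols establish feasibility. Their constants grow very quickly near the thresholds, and we have not optimized the dependence on $\ell$.

## IX. Conclusion

We determined the noise thresholds of commitment, OT and key agreement in the bounded storage model with source-independent errors. Several questions remain.

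- What happens exactly at the thresholds?
- Can the OT threshold be approached with overhead polynomial in the inverse distance to it?
- For which sources beyond the binary symmetric one is Wyner's common information the storage threshold for key agreement?
- What is the key agreement threshold for random errors when $\alpha<1$?

## References

[1] J. Kilian, "Founding cryptography on oblivious transfer," STOC 1988.

[2] U. Maurer, "Conditionally-perfect secrecy and a provably-secure randomized cipher," *J. Cryptology*, 1992.

[3] C. Cachin and U. Maurer, "Unconditional security against memory-bounded adversaries," CRYPTO 1997.

[4] C. Cachin, C. Crépeau and J. Marcil, "Oblivious transfer with a memory-bounded receiver," FOCS 1998.

[5] Y. Z. Ding, D. Harnik, A. Rosen and R. Shaltiel, "Constant-round oblivious transfer in the bounded storage model," TCC 2004.

[6] S. Dziembowski and U. Maurer, "The bare bounded-storage model: The tight bound on the storage requirement for key agreement," *IEEE Trans. Inf. Theory*, 2008.

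[7] Y. Dodis, W. Quach and D. Wichs, "Speak much, remember little: Cryptography in the bounded storage model, revisited," EUROCRYPT 2023.

[8] Y. Z. Ding, "Error correction in the bounded storage model," TCC 2005.

[9] Y. Dodis, J. Katz, L. Reyzin and A. Smith, "Robust fuzzy extractors and authenticated key agreement from close secrets," CRYPTO 2006.

[10] R. Dowsley, F. Lacerda and A. C. A. Nascimento, "Commitment and oblivious transfer in the bounded storage model with errors," arXiv:1510.06623.

[11] A. D. Wyner, "The common information of two dependent random variables," *IEEE Trans. Inf. Theory*, 1975.

[12] S. Vadhan, "Constructing locally computable extractors and cryptosystems in the bounded-storage model," *J. Cryptology*, 2004.

[13] R. Eldan, "Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation," *Probab. Theory Relat. Fields*, 2020.

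[14] T. Austin, "Multi-variate correlation and mixtures of product measures," *Kybernetika*, 2020.

[15] M. Christandl, R. König and R. Renner, "Postselection technique for quantum channels with applications to quantum cryptography," *Phys. Rev. Lett.*, 2009.

[16] I. Damgård, J. Kilian and L. Salvail, "On the (im)possibility of basing oblivious transfer and bit commitment on weakened security assumptions," EUROCRYPT 1999.

[17] I. Damgård, S. Fehr, K. Morozov and L. Salvail, "Unfair noisy channels and oblivious transfer," TCC 2004.

[18] J. Wullschleger, "Oblivious transfer from weak noisy channels," TCC 2009.

[19] I. Haitner, Y. Ishai, E. Kushilevitz, Y. Lindell and E. Petrank, "Black-box constructions of protocols for secure computation," *SIAM J. Comput.*, 2011.

[20] O. Goldreich and A. Kahan, "How to construct constant-round zero-knowledge proof systems for NP," *J. Cryptology*, 1996.

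[21] U. Maurer, "Secret key agreement by public discussion from common information," *IEEE Trans. Inf. Theory*, 1993.

[22] U. Maurer and S. Wolf, "Unconditionally secure key agreement and the intrinsic conditional information," *IEEE Trans. Inf. Theory*, 1999.

[23] A. Gohari, O. Günlü and G. Kramer, "Coding for positive rate in the source model key agreement problem," *IEEE Trans. Inf. Theory*, 2020.

[24] Y. Dodis, R. Ostrovsky, L. Reyzin and A. Smith, "Fuzzy extractors: How to generate strong keys from biometrics and other noisy data," *SIAM J. Comput.*, 2008.

[25] G. D. Forney, *Concatenated Codes*, MIT Press, 1966.

[26] C. Crépeau and J. Kilian, "Achieving oblivious transfer using weakened security assumptions," FOCS 1988.

[27] D. Beaver, "Precomputing oblivious transfer," CRYPTO 1995.

[28] P. Cuff, "Distributed channel synthesis," *IEEE Trans. Inf. Theory*, 2013.
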